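# On the Oracle Cost of Precision in Selective Recall-Target Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A recall-target query asks for a fraction $\gamma$ of the objects that an expensive oracle would accept, with failure probability at most $\delta$. A cheap proxy ranks the $n$ objects. Ding, Amer-Yahia and Lakshmanan meet the target with about $n\ln(1/\delta)/c$ oracle calls when given the size $c$ of the query's *core set*, but their algorithm has no guarantee on precision. We determine the worst-case cost of such a guarantee for selective queries.

Fix $\gamma\in[1/2,1)$, $\delta\le 0.1$ and $\alpha>1$. Let $c$ be large and let $n$ be at least a large constant times $c^{3/2}$. Then $\Theta(n/\sqrt c)$ expected calls are necessary and sufficient to come within a factor $\alpha$ of the precision of the best valid proxy prefix. The optimal algorithm samples ranks by an inverse-square law and pads its answer with random objects that it never examines. The cost rises to $\Theta(n/c^{1/3})$ if unexamined objects must be decided by a proxy threshold, or if the number of matches is known only within a constant factor. It rises to $\Theta(n)$ if the answer must be a prefix. The lower bounds allow adaptive randomized algorithms. Our general bound also gives the tight dependence on $\gamma$, $\delta$, $\alpha$ and the accuracy of the given size, over a stated range.

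## 1 Introduction

Selection queries over images, video and text often depend on a predicate that only a large model or a person can evaluate. Systems reduce the cost by ranking the database with a proxy and calling this oracle on a sample [1, 2, 3]. In a recall-target (RT) query, the answer must reach a given recall with high probability, and its precision should be as high as possible.

Ding, Amer-Yahia and Lakshmanan [1] organize this problem around the *core set*, the matches whose proxy prefix is already a valid answer. Their algorithm CSC takes the size $c$ of this set as input, draws a uniform sample large enough to hit it, and returns a prefix. Its expected cost, about $n\ln(1/\delta)/c$, is minimal among the sampling strategies they consider. Their algorithm CSE first estimates the size. For both, precision is evaluated only by experiment.

Recall alone costs nothing, since the whole database is a valid answer. To see how far CSC can be improved, one must therefore ask what a precision guarantee costs, and how much it helps to know $c$. We answer both questions, using the best valid prefix as the benchmark. We assume nothing about the quality of the proxy.

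Our contributions are as follows.

- We give an algorithm that uses $O(n/\sqrt c)$ calls for any fixed $\gamma\ge 1/2$, $\delta\le0.1$ and factor $\alpha>1$, when $c$ is known and large (§4.3).
- We prove that this is optimal for selective queries. More generally, we find the cost up to absolute constants as a function of all parameters, in the range given in §2.2 (Theorem 1).
- We show that the usual form of answer, a proxy threshold corrected by observed labels, is polynomially more expensive in the same range (Theorem 2).
- For precision-target queries with target at least $1/2$ and a closed core set of known size, we show that one oracle call gives a valid answer with a recall guarantee (§4.5).

All proofs are in the appendix.

## 2 Problem Studied

### 2.1 Use Case

**Example 1 (Video analytics).** An analyst wants 95% of the frames that show an ambulance in a long traffic video. The proxy ranks most of these frames early, but the others are scattered among millions of irrelevant frames. A prefix that falls slightly short of the target may have to be extended very far. Sampling must detect this shortfall, or the algorithm must make it up in another way.

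### 2.2 Query

The database is $D=\{x_1,\dots,x_n\}$, listed by increasing proxy distance to the query object. Write $D_k=\{x_1,\dots,x_k\}$. An oracle call, or *probe*, on $x_i$ reveals $y_i\in\{0,1\}$, which says whether $x_i$ is a *neighbor* of the query object. Every label vector arises from a fixed-radius query of [1] in which probes reveal nothing more: take proxy distances $i/n$, oracle outputs $1-y_i$, query output $0$ and radius $1/2$.

Let $N$ be the number of neighbors, $H(k)$ the number in $D_k$, and $T(k)=N-H(k)$. An answer $A\subseteq D$ is *valid* if it contains at least $\gamma N$ neighbors. Let
$$\pi^*=\max\{H(k)/k : D_k\text{ is valid}\}.$$

**Definition 1.** An answer is *$\alpha$-good* if it is valid and its precision is at least $\pi^*/\alpha$.

Put $\tau=1-\gamma$. The core set consists of the last $\lfloor\tau N\rfloor+1$ neighbors. For RT queries it always satisfies the Core Set Closure assumption of [1].

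We describe prior knowledge by a *hint* $(M,w)$, where $M\le n$ is an integer and $|N-M|\le w\le M/2$. Put $c=\tau M$, which is within one of the core set size when $N=M$. A hint with $w=0$ determines the core set size. Conversely, that size gives a hint with $w\le1/\tau$.

**Problem 1.** Given a hint, return an $\alpha$-good answer with probability at least $1-\delta$ on every input consistent with it. Let $Q$ be the least worst-case expected number of probes with which an adaptive randomized algorithm can do so.

We also consider two restricted forms of answer. A *prefix answer* is a set $D_k$, as in CSC. A *threshold answer* agrees with some $D_k$ on all unprobed objects and is arbitrary on probed ones. The methods of [2, 3, 4] return threshold answers.

Write $L=\ln(1/\delta)$, $\lambda=L/c$ and $\mu=\lambda/\tau$. For RT queries we assume throughout that
$$\tfrac12\le\gamma<1,\qquad 0<\delta\le\tfrac1{10},\qquad c\ge(32/\tau)^3L,\qquad 1\le\alpha\le\mu^{-1/2}.\tag{1}$$

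## 3 Approach Overview

The following informal calculation, for fixed $\gamma$, $\delta$ and $\alpha>1$, explains the exponents.

Sampling $D_k$ at rate $\rho$ estimates $H(k)$ with error about $\sqrt{c/\rho}$. If $N$ is known, a prefix that looks valid may thus be short by this many neighbors. There are two ways to repair the shortfall.

**Probing.** Probing a random fraction $p$ of the remaining objects recovers about $pc$ neighbors. With $\rho=p$, this covers the error when $p\approx c^{-1/3}$.

**Padding.** Adding about $k$ random objects to the answer needs no probes and costs only a constant factor in precision. It recovers about $ck/n$ neighbors, so the rate $\rho\approx n^2/(ck^2)$ suffices. We do not know the right $k$, but sampling each rank $i$ at rate $\min\{1,n^2/(ci^2)\}$ serves all $k$ at once. These rates sum to about $n/\sqrt c$.

For the lower bounds, we take an input with a prefix that is just valid and make it slightly invalid. An algorithm must either distinguish the two inputs or repair the second. A limited budget prevents the first option, and precision on the first input prevents the second.

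| Answer | Prior knowledge | Expected probes |
|---|---|---|
| any set | core set size | $\Theta(n/\sqrt c)$ |
| any set | $N$ up to relative error $\eta\le1/2$ | $\Theta(n\min\{c^{-1/3},\ \eta+c^{-1/2}\})$ |
| threshold | core set size | $\Theta(n/c^{1/3})$ |
| prefix | core set size | $\Theta(n)$ |

*Table 1: Cost of an $\alpha$-good answer for fixed $\gamma,\delta$ as in (1) and fixed $\alpha>1$, when $c\ge C'$ and $n\ge C'c^{3/2}$. Here $C'$ and the hidden constants depend on $\gamma,\delta,\alpha$.*

## 4 Formal Analysis and Algorithms

### 4.1 Main Bounds

Define
$$f_1=\lambda^{1/3},\qquad f_2=\sqrt{\frac{\mu}{\alpha(\alpha-1)}},\qquad f=\min\Big\{f_1,\ \frac wc+f_2\Big\},$$
with $f_2=\infty$ when $\alpha=1$. Assumption (1) gives
$$\lambda\le f_1\le\tau/32,\qquad \lambda\le\mu\le f_2,\qquad \mu\le f_1^2.\tag{2}$$
Below, $C$ is a sufficiently large absolute constant. Hidden constants are absolute unless we fix parameters.

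**Theorem 1.** *Assume (1).*

*(a) For every $n$, we have $Q\le C(nf+M)$. If $\alpha\ge1+128f$, then $Q\le Cnf$.*

*(b) If $nf\ge C\alpha M$, then $Q\ge nf/C$.*

*In particular, $Q=\Theta(nf)$ whenever $nf\ge C\alpha M$.*

**Theorem 2.** *Assume (1) and $n\ge C\alpha M$. Even when $w=0$, solving Problem 1 with threshold answers takes at least $n(\lambda/\alpha)^{1/3}/C$ expected probes. With prefix answers it takes at least $n/(C\alpha)$.*

If the core set size is given, then $w/c\le1/(\tau c)\le\mu\le f_2$, so the hint is as useful as an exact count. Table 1 follows from this observation, the two theorems and Lemma 4 below.

For fixed $\gamma$ and $\delta$, Theorem 2 shows that CSC attains no constant factor $\alpha$ as $c$ grows. For $\alpha=1$ we have $f=f_1$, so the accuracy of the hint does not affect the order of the cost.

### 4.2 Repair and Estimation

Both of our algorithms choose an index $k$ and then call the following procedure.

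**Repair$(k,p,\theta)$.**

1. Set $A=D_k$. If $\alpha<1+4p$, probe $D_k$ in order until $\lceil pn\rceil$ non-neighbors are found or $D_k$ is exhausted. Delete those found from $A$.
2. Put $D\setminus D_k$ in uniformly random order. Probe its first $\lceil pn\rceil+1$ objects and add the neighbors among them to $A$.
3. Add its next $\lfloor\theta k\rfloor$ objects to $A$ without probing them. Return $A$.

Steps 2 and 3 end early if no objects remain.

**Lemma 1 (Repair).** *Let $32\lambda\le p\le1$, $0\le\theta\le(\alpha-1)/4$, $k\ge1$ and $u=\min\{1,p+\theta k/n\}$. Suppose that*
$$T(k)\le(1+u/2)\,\tau N\quad\text{and}\quad\pi^*k\le(1+u)H(k).\tag{3}$$
*Then Repair returns an $\alpha$-good answer with probability at least $1-\delta/10$. For any $k$, it makes at most $2pn+3$ probes, plus at most $N$ more if $\alpha<1+4p$.*

To choose $k$, we probe each $x_i$ independently with probability $\rho_i$. Let $X_i$ indicate that it was probed, and let $\hat H(k)=\sum_{i\le k}y_iX_i/\rho_i$. The next lemma controls all prefixes at once, with no logarithmic loss in $n$.

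**Lemma 2 (Estimation).** *Let $z\in\{0,1\}^n$ have at most $3B/2$ ones, and let $0<e_1\le\dots\le e_n\le B$. Suppose that $\rho_i\ge\min\{1,40LB/e_i^2\}$ for all $i$. With probability at least $1-\delta/50$,*
$$\Big|\sum_{i\le k}z_i(X_i/\rho_i-1)\Big|\le e_k\quad\text{for every }k.$$

### 4.3 Algorithms

**Algorithm ISR (inverse-square sampling and repair).** This algorithm is used when $f<f_1$.

1. Set $p=32f$, $\theta=(\alpha-1)/4$, $u_k=\min\{1,p+\theta k/n\}$ and $e_k=cu_k/16$.
2. Sample with $\rho_i=\min\{1,\,10240\,\mu/u_i^2\}$.
3. Call $k\ge1$ a *candidate* if $\hat H(k)\ge\gamma M-2e_k$. If there is none, return $D$.
4. Choose a candidate maximizing $(\hat H(k)+e_k)/k$, and return Repair$(k,p,\theta)$.

**Lemma 3.** *If $f<f_1$, ISR solves Problem 1 with $O(nf)$ expected probes, plus $O(M)$ if $\alpha<1+128f$.*

**Algorithm USR (uniform sampling and repair).** This algorithm needs only $w\le M/2$.

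1. Set $p=32f_1$ and $e=pM/16$. Sample with $\rho_i=p$.
2. Put $\hat N=\hat H(n)$ and $\hat T(k)=\hat N-\hat H(k)$. Call $k\ge1$ a *candidate* if $\hat T(k)\le\tau\hat N+2\tau e$.
3. Choose a candidate maximizing $(\hat H(k)+e)/k$, and return Repair$(k,p,0)$.

**Lemma 4.** *USR solves Problem 1 with threshold answers and $O(nf_1)$ expected probes, plus $O(M)$ if $\alpha<1+128f_1$.*

These two lemmas prove Theorem 1(a).

### 4.4 Optimality

Let $\kappa=10^{-4}$, $h_0=\lceil\gamma M\rceil$ and $t_0=M-h_0=\lfloor c\rfloor$. Note that $c\le h_0$ and $M/2\le h_0\le M$. Choose integers $\ell,\Delta$ and a budget $q>0$ such that
$$2M\le\ell\le\kappa n/\alpha,\qquad 2\le\Delta\le c/4,\qquad q\le\kappa n,\qquad q\Delta^2\le8\kappa Lcn.\tag{4}$$

The *head* is $D_\ell$, and the *tail* is the last $\lceil n/2\rceil$ objects. The distribution $P_0$ places $h_0$ neighbors uniformly in the head and, independently, $t_0$ uniformly in the tail. There are no other neighbors. The distribution $P_1$ is defined in the same way, with one of two changes.

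- **Move.** The counts are $h_0-\Delta$ and $t_0+\Delta$, so still $N=M$. In this case we require
$$q\le\kappa\ell,\qquad q\Delta^2\le8\kappa LM\ell.\tag{5}$$
- **Add.** The counts are $h_0$ and $t_0+\Delta$. In this case we require $\Delta\le w$.

Fix an algorithm for Problem 1. We may assume that it never repeats a probe. We cut it off if any of the following happens:

- it is about to exceed $q$ probes;
- it has found more than $c/4$ tail neighbors;
- in the Move case, it has found more than $h_0/2$ head neighbors.

A run that returns an answer $A$ without being cut off is *complete*. For such a run, let $b$ be the number of unprobed tail objects in $A$, and put
$$\Gamma=(\text{number of probed tail neighbors in }A)+8bc/n.$$
This quantity measures how much repair the answer contains.

**Lemma 5 (Repair is necessary).** *$P_0(\text{the run is complete and }\Gamma\le\Delta/8)<3/4$.*

**Lemma 6 (Precision limits repair).** *Suppose the algorithm makes at most $q/100$ expected probes under $P_0$. With $P_0$-probability at least $0.85$, the run is complete and the following hold.*

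*(i) $|A|\le2\alpha\ell$ and $\Gamma\le(400q+8b)c/n$.*

*(ii) In the Move case, $b\le2(\alpha-1)\ell+2q+100\ell/h_0$.*

Theorems 1(b) and 2 follow by choosing $\ell,\Delta,q$ so that these lemmas contradict each other.

### 4.5 Precision-Target Queries

In a precision-target query, an answer is valid if its precision is at least $\gamma$. As in [1], the empty set is valid. The core set is *closed* if it is an initial segment of the neighbors in proxy order. Here knowing its size is worth much more.

**Proposition 1.** *Let $\gamma\ge1/2$, and suppose the core set is closed and has known size $c_0\ge1$. Probe $x_{c_0}$. Return $D_{c_0}$ if it is a neighbor, and $D_{c_0-1}$ otherwise. The answer is always valid. Its recall is at least $\gamma(1-1/c_0)$ times that of any valid prefix.*

Under the same assumptions, CSC makes about $n\ln(1/\delta)/c_0$ probes when $c_0\gg\ln(1/\delta)$.

## 5 Related Work

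**Selection with proxies.** SUPG [2] introduced recall- and precision-target queries with a proxy and uses importance sampling. BARGAIN [3] gives finite-sample guarantees, and ACTIS [4] tunes two-threshold cascades adaptively for joint targets. The core set is due to [1]. That paper also proves that prefixes are optimal among answers chosen without probes under its Proxy Quality assumption, which we do not make.

**Lower bounds.** The closest earlier result is Lemma B.11 of [3]. It shows that precision must be low when matches are few, for algorithms that return a proxy threshold and whose sampling probabilities are monotone in the proxy score. Theorem 1 allows arbitrary probes and answers, and has a matching upper bound. We know of no earlier tight bound for Problem 1.

**Certifying recall.** Cormack and Grossman [5] and Lewis, Yang and Frieder [6] use sampled matches to decide when a document review can stop. The latter show that larger samples reduce costly overshooting of the target. Anthony and Salehzadeh Nobari [7] give simultaneous finite-sample certificates for nested candidate sets.

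**Techniques.** Joglekar et al. [8] already return random unevaluated tuples to meet precision and recall constraints, given groups with known or estimated selectivities. They also propose a two-thirds-power sampling rule of thumb, which reflects a balance like the one in USR. Our estimator is that of Horvitz and Thompson [9]. Lemma 2 uses the weighting idea of Hájek and Rényi [10], and Lemma 5 uses a standard change of measure, as in [11].

## 6 Conclusion and Discussion

For selective RT queries in the range (1), we have determined the oracle cost of competing with the best valid proxy prefix. With the other parameters fixed and $\alpha>1$, knowing the core set size lowers the cost from $n/c^{1/3}$ to $n/\sqrt c$. This gain needs both an accurate size and answers that are not threshold answers.

The results have three limits. Our constants are large, and we make no empirical claims. We do not give tight bounds when $nf<C\alpha M$, which includes queries matching a constant fraction of the database. Finally, Theorem 2 uses a stretch without neighbors between the head and the tail. It does not settle the cost of threshold answers when the density of neighbors decreases along the ranking.

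## A Appendix

We use two standard inequalities.

**(F1)** A hypergeometric variable with mean $\nu$ is at most $\nu/2$ with probability at most $e^{-\nu/8}$ [12].

**(F2)** Let $W_k$ be the partial sums of independent centered variables, each bounded by $\beta$ in absolute value, with total variance at most $v$. Then [13]
$$\Pr\big[\max_k|W_k|\ge t\big]\le2\exp\Big(-\frac{t^2}{2(v+\beta t/3)}\Big).$$

The hint gives $M/2\le N\le3M/2$, and hence $c/2\le\tau N\le3c/2$.

### A.1 Proof of Lemma 1

The probe count follows from the description, since Step 1 meets at most $N$ neighbors.

*Validity.* If $T(k)\le\tau N$, the answer is always valid. Otherwise $T(k)>c/2$. Steps 2 and 3 cover a uniformly random subset of $D\setminus D_k$ of size at least $\min\{n-k,\,pn+\theta k\}\ge u(n-k)$. All its neighbors enter $A$. Their number is hypergeometric with mean at least $uT(k)\ge pc/2\ge16L$.

By (F1), this number exceeds $uT(k)/2$ except with probability $\delta^2\le\delta/10$. The answer then misses at most $(1-u/2)(1+u/2)\tau N\le\tau N$ neighbors.

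*Precision.* Write $H=H(k)$, which is positive by (3), and let $F$ count the non-neighbors in $A$. Since $A$ has at least $H$ neighbors, it suffices to show that $\pi^*(H+F)/H\le\alpha$. We use $\pi^*k/H\le1+u$ and $u\le\min\{1,p+\theta\}$.

If Step 1 makes no deletions because $\alpha\ge1+4p$, then $H+F\le(1+\theta)k$. Hence
$$\pi^*(H+F)/H\le(1+\theta)(1+u)\le1+p+3\theta\le\alpha.$$
Otherwise Step 1 deletes all non-neighbors of $D_k$ or at least $pn\ge pk$ of them. So $H+F\le\theta k+\max\{H,(1-p)k\}$. Since $\pi^*\le1$,
$$\pi^*(H+F)/H\le2\theta+\max\{1,(1-p)(1+p+\theta)\}\le1+3\theta\le\alpha.\qquad\square$$

### A.2 Proof of Lemma 2

Let $\xi_i=z_i(X_i/\rho_i-1)/e_i$ and $W_k=\sum_{i\le k}\xi_i$. If $\rho_i=1$, then $\xi_i=0$. Otherwise $\rho_i\ge40LB/e_i^2$, so
$$|\xi_i|\le\frac1{\rho_ie_i}\le\frac1{40L},\qquad\operatorname{Var}\xi_i\le\frac{z_i}{\rho_ie_i^2}\le\frac{z_i}{40LB}.$$
The total variance is at most $3/(80L)$. By (F2), $\max_k|W_k|<1/2$ except with probability $2e^{-3L}\le\delta/50$. Summation by parts then gives
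$$\Big|\sum_{i\le k}e_i\xi_i\Big|=\Big|e_kW_k-\sum_{i<k}(e_{i+1}-e_i)W_i\Big|\le2e_k\max_j|W_j|\le e_k.\qquad\square$$

### A.3 Proof of Lemma 3

Here $f=w/c+f_2$ and $\alpha>1$. By (2), $32\lambda\le p\le1$. Also $w\le cp/32\le e_k$ for all $k$.

Since $40LM/e_i^2=10240\mu/u_i^2$, Lemma 2 applies with $z=y$ and $B=M$. Assume its conclusion, that $|\hat H(k)-H(k)|\le e_k$ for all $k$.

If $D_k$ is valid, then $\hat H(k)\ge\gamma N-e_k\ge\gamma M-2e_k$, so $k$ is a candidate. Conversely, every candidate has $H(k)\ge\gamma M-3e_k\ge\gamma N-4e_k$. Therefore
$$T(k)\le\tau N+cu_k/4\le(1+u_k/2)\tau N.$$
As $\tau\le1/2$, this also gives $H(k)\ge N/4\ge M/8$.

The index of the best valid prefix is a candidate, and its score is at least $\pi^*$. So the chosen $k$ satisfies
$$\pi^*k\le\hat H(k)+e_k\le H(k)+cu_k/8\le(1+u_k)H(k).$$
Thus (3) holds, and the total failure probability is at most $\delta/50+\delta/10$.

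For the cost, put $K=10240$. Then $\rho_i\le K\mu+\min\{1,K\mu/(p+\theta i/n)^2\}$, and so
$$\frac1n\sum_i\rho_i\le K\mu+\int_0^\infty\min\Big\{1,\frac{K\mu}{(p+\theta t)^2}\Big\}dt\le K\mu+\min\Big\{\frac{K\mu}{\theta p},\frac{2\sqrt{K\mu}}{\theta}\Big\}.$$
Recall that $\mu=\alpha(\alpha-1)f_2^2$ and $p\ge32f_2$. For $\alpha\le2$, the first term of the minimum is at most $Kf_2/4$. For $\alpha\ge2$, the second is at most $8\sqrt{2K}f_2$. Since $\mu\le f_2$, sampling costs $O(nf)$.

Lemma 1 bounds the remaining probes. Its additive constant is absorbed because $nf\ge M\lambda>1$. $\square$

### A.4 Proof of Lemma 4

We have $32\lambda\le p\le1$ and $p^3=32768\lambda$. Apply Lemma 2 twice.

First take $z=y$, $B=M$ and $e_i=e$. This requires $p^3\ge10240L/M$, which holds. It gives $|\hat H(k)-H(k)|\le e$ for all $k$, and in particular $|\hat N-N|\le e$.

Next reverse the order of $D$. Let $z$ mark the last $\min\{N,\lfloor3c\rfloor\}$ neighbors of the original order, and take $B=2c$ and $e_i=\tau e=pc/16$. This requires $p^3\ge20480\lambda$, which also holds. It gives, for all $k$,
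$$\hat T(k)\ge\min\{T(k),\lfloor3c\rfloor\}-\tau e,\qquad\hat T(k)\le T(k)+\tau e\ \text{ if }T(k)\le\lfloor3c\rfloor.$$

Assume both conclusions. A valid prefix has $T(k)\le\tau N\le\lfloor3c\rfloor$, so $\hat T(k)\le\tau\hat N+2\tau e$ and $k$ is a candidate. Conversely, a candidate satisfies
$$\min\{T(k),\lfloor3c\rfloor\}\le\tau N+4\tau e\le(1+p/2)\tau N\le9c/4<\lfloor3c\rfloor.$$
Hence $T(k)\le(1+p/2)\tau N$ and $H(k)\ge M/8$.

As in A.3, the chosen $k$ has $\pi^*k\le H(k)+2e\le(1+p)H(k)$. So (3) holds with $u=p$, and the failure probability is at most $2\delta/50+\delta/10$.

Sampling makes $pn$ expected probes, and Lemma 1 bounds the rest. Since $\theta=0$, the answer agrees with $D_k$ on unprobed objects. $\square$

### A.5 Proof of Lemma 5

The *transcript* consists of the algorithm's random bits and its probes and their results, up to termination or cutoff. Given a transcript, the undiscovered neighbors of the head and of the tail are uniformly placed among the unprobed objects of their region. This holds under both distributions.

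*The transcripts are close.* Consider a probe in a region with $r$ unprobed objects. Suppose $j$ of them are neighbors under $P_1$ and $j\pm\Delta$ under $P_0$. The Kullback–Leibler divergence satisfies
$$\mathrm{KL}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(a'))\le\frac{(a-a')^2}{a'(1-a')},$$
so this probe contributes at most $\Delta^2/(j(r-j))$. Before cutoff there are three cases.

- For a tail probe, $j\ge t_0+\Delta-c/4\ge c/2$ and $r-j\ge n/2-q-2c\ge n/4$.
- For a head probe in the Move case, $j\ge h_0/2-\Delta\ge M/8$ and $r-j\ge\ell-q-M\ge\ell/4$.
- Any other probe has the same conditional law under both distributions.

By the chain rule, (4) and (5), the divergence of the transcript under $P_0$ from that under $P_1$ is at most
$$64\kappa L+256\kappa L<L/4.$$

*Little repair fails under $P_1$.* Let $E$ be the event in the lemma, which is determined by the transcript. Under $P_1$, a valid answer needs at least $\Delta/3$ tail neighbors. Indeed, it needs $\Delta$ in the Move case. In the Add case it needs
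$$\lceil\gamma(M+\Delta)\rceil-h_0\ge\lfloor\Delta/2\rfloor\ge\Delta/3.$$

Given a transcript in $E$, an unprobed tail object is a neighbor with probability at most $(t_0+\Delta)/(n/2-q)\le8c/n$. The expected number of tail neighbors in $A$ is therefore at most $\Gamma\le\Delta/8$. By Markov's inequality, $A$ is invalid with conditional probability at least $5/8$. Inputs drawn from $P_1$ are consistent with the hint, so $P_1(E)\le2\delta$.

If $P_0(E)\ge3/4$, the data-processing inequality would make the divergence at least
$$\mathrm{KL}(\mathrm{Ber}(3/4)\,\|\,\mathrm{Ber}(2\delta))\ge\tfrac34L-1.09\ge L/4,$$
where we used $L\ge\ln10$. This is a contradiction. $\square$

### A.6 Proof of Lemma 6

All probabilities here refer to $P_0$. The algorithm tries to exceed $q$ probes with probability at most $0.01$.

Let $t$ count the tail neighbors found up to termination or cutoff. Each tail probe finds one with conditional probability at most $4c/n$, so $\mathbb Et\le4qc/n$. Hence $\Pr[t>c/4]\le16\kappa$ and $\Pr[t>400qc/n]\le0.01$.

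In the Move case, the expected number of head neighbors found is at most $2qh_0/\ell\le2\kappa h_0$. It exceeds $h_0/2$ with probability at most $4\kappa$.

The answer is $\alpha$-good with probability at least $0.9$. So with probability at least $0.87$, the run is complete, the answer is $\alpha$-good, and $t\le400qc/n$. Call such a run *typical*.

(i) The prefix $D_\ell$ is valid, so $\pi^*\ge h_0/\ell$. If a typical answer contains $N_A$ neighbors, then
$$|A|\le\alpha\ell N_A/h_0\le2\alpha\ell.\tag{6}$$
The bound on $\Gamma$ follows from the bound on $t$.

(ii) Condition on a complete transcript. Let $a$ count the unprobed head objects outside $A$, and let $Z$ count the neighbors among them. Then $Z$ is hypergeometric with mean $\nu\ge ah_0/(2\ell)$. By (F1), $\nu\le2Z+40$ except with probability $e^{-5}<0.01$.

By Markov's inequality, the unprobed tail objects in $A$ include at most $400bc/n$ neighbors, except with probability $0.01$. Thus, with overall probability at least $0.85$, the run is typical and both bounds hold.

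On this event, the number $G$ of tail neighbors in $A$ is at most $400(q+b)c/n$. Validity gives $h_0\le N_A\le h_0-Z+G$. Hence $Z\le G$ and $a\le(\ell/h_0)(4G+80)$.

The answer contains at least $\ell-q-a$ head objects and $b$ tail objects. By (6),
$$\ell-q-a+b\le|A|\le\alpha\ell(1+G/h_0).$$
It follows that
$$b\le(\alpha-1)\ell+q+(\ell/h_0)(5\alpha G+80).$$
Since $c\le h_0$ and $\alpha\ell\le\kappa n$, we have $5\alpha G\ell/h_0\le2000\kappa(q+b)=(q+b)/5$. Rearranging gives (ii). $\square$

### A.7 Proof of Theorem 1(b)

In each case below we choose $q=\Omega(nf)$ and check the requirements of §4.4. We then show that the conclusion of Lemma 6 implies $\Gamma\le\Delta/8$. By Lemma 5, the algorithm must therefore make more than $q/100$ expected probes under $P_0$, and hence on some input.

**Case 1: $\min\{f_1,f_2\}\ge f/2$.** Use Move. Put $g=\min\{f_1,f_2\}\ge\lambda$ and $s=\alpha g$.

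We have $s\le2f_1$. This is immediate for $\alpha\le2$. For $\alpha\ge2$ it follows from $s\le\alpha f_2\le\sqrt{2\mu}$ and (2). In particular, $s\le1/32$ and $s^3\le8\lambda$. Set
$$\ell^*=\kappa n\min\Big\{\frac1\alpha,\frac s{\alpha-1}\Big\},\qquad\ell=\lfloor\ell^*\rfloor,\qquad\Delta=\lfloor sc\rfloor,\qquad q=\kappa^2gn/2,$$
where $s/0=\infty$.

Since $nf\ge C\alpha M$, we have $\ell^*\ge\kappa gn\ge2M$. So $\ell\ge2M$, $\ell\ge\ell^*/2$ and $q\le\kappa\ell$. Since $sc\ge L>2$, we have $2\le\Delta\le c/4$ and $sc\le2\Delta$. Using $c^2/M=L/\mu$,
$$\frac{q\Delta^2}{cn}\le\kappa^2s^3c\le8\kappa L,\qquad\frac{q\Delta^2}{M\ell}\le\frac{\kappa L}{\mu}\max\{s^3,\ \alpha(\alpha-1)g^2\}\le8\kappa L.$$
Thus (4) and (5) hold.

Now use both parts of Lemma 6, together with $q\le\kappa^2sn$, $(\alpha-1)\ell\le\kappa sn$ and $\ell c/(h_0n)\le\kappa$. They give
$$\Gamma\le\big(416q+16(\alpha-1)\ell\big)\frac cn+800\kappa\le(832\kappa^2+32\kappa)\Delta+0.08\le\Delta/8.$$

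**Case 2: $\min\{f_1,f_2\}<f/2$.** Use Add. Put $g=f/2$. Since $f\le f_1$, we have $\lambda\le f_2<g\le f_1$. Also $w/c\ge f-f_2>g$. Set
$$\ell=2M,\qquad\Delta=\lfloor gc\rfloor,\qquad q=\kappa gn.$$
Then $2\le\Delta\le\min\{w,c/4\}$ and $q\Delta^2/(cn)\le\kappa g^3c\le\kappa L$. For large $C$ we have $32\alpha M\le q$, which also gives $\ell\le\kappa n/\alpha$. So (4) holds.

By Lemma 6(i), $b\le|A|\le4\alpha M$. Therefore
$$\Gamma\le401qc/n=401\kappa gc\le802\kappa\Delta\le\Delta/8.\qquad\square$$

### A.8 Proof of Theorem 2

We argue as in A.7, using Move, so all inputs have $N=M$. Let $\ell=\lfloor\kappa n/\alpha\rfloor$. Then $\ell\ge2M$ and $\ell\ge\kappa n/(2\alpha)$. Lemma 6(i) gives $|A|\le2\kappa n$.

*Threshold answers.* Put $g=(\lambda/\alpha)^{1/3}$. Since $\alpha\le\lambda^{-1/2}$, we have $\lambda\le g\le\min\{f_1,1/\alpha\}$. Set $\Delta=\lfloor gc\rfloor$ and $q=\kappa^2gn/2$. Then $2\le\Delta\le c/4$, $q\le\kappa\ell$, and
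$$q\Delta^2\le\frac{\kappa^2Lcn}{2\alpha}\le\kappa Lc\ell.$$
So (4) and (5) hold.

A threshold answer containing an unprobed tail object contains every unprobed object before the tail. It would have size at least $\lfloor n/2\rfloor-q>2\kappa n$. Hence $b=0$, and $\Gamma\le400qc/n\le400\kappa^2\Delta\le\Delta/8$.

*Prefix answers.* Set $\Delta=2$ and $q=\kappa\ell$, which satisfy (4) and (5). A prefix of size at most $2\kappa n$ contains no tail object, so $\Gamma=0$.

In both cases the algorithm must make more than $q/100$ expected probes. $\square$

### A.9 Proof of Proposition 1

Let $i_1<i_2<\cdots$ be the ranks of the neighbors. Closure means that $j\ge\gamma i_j$ exactly when $j\le c_0$. If a valid prefix has $j\ge1$ neighbors, then $D_{i_j}$ is valid too. So no valid prefix has more than $c_0$ neighbors.

Let $j$ be the least index with $i_j\ge c_0$. Since $i_{c_0}\ge c_0$, we have $j\le c_0$. If $x_{c_0}$ is a neighbor, then $i_j=c_0$, and $D_{c_0}$ has $j\ge\gamma c_0$ neighbors. Otherwise $i_j\ge c_0+1$, and the number of neighbors in $D_{c_0-1}$ is
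$$j-1\ge\gamma(c_0+1)-1\ge\gamma(c_0-1),$$
because $\gamma\ge1/2$. In both cases the answer is valid and has at least $\gamma(c_0-1)$ neighbors. $\square$
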